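\documentclass[11pt,journal,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\pmm}{\{-1,1\}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\re}{\mathrm{re}}

\begin{document}
\title{On the Classical Cost of Noisy Entanglement in Non-Interactive Source Simulation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work quantifies the advantage of entanglement over classical resources in non-interactive source simulation (NISS). Two agents measure $d$ copies of a bipartite state locally, with arbitrary finite output alphabets. Two classical agents must reproduce the output distribution using $R$ common random bits and unlimited samples of a fixed finite source whose maximal correlation is less than one. It is shown that, in the worst case over measurements, such a source is of little help: removing it multiplies $R$ by at most a constant, up to an additive term $O(d+\log\frac1\delta)$ and an additional error $\delta$. The growth rate of the worst-case $R$ is then determined for every entangled two-qubit state of full rank. At zero error, and at error at most $2^{-Cd}$ for a state-dependent constant $C$, it is $(2F)^d$ up to factors polynomial in $d$. Here $F>\frac12$ is the largest Bell weight in the normal form of the state under local filtering. For noiseless Bell pairs, the cost is $\Theta(2^d)$ at any fixed total variation error in $(0,\frac1{12}]$. At zero error, exponential lower bounds hold for every distillable state and for some bound entangled states, so no source of the above kind can replace any of these states. For depolarized Bell pairs of visibility above $1/\sqrt3$, the separation from every such source holds with total variation distance arbitrarily close to one.
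\end{abstract}

\section{Introduction}

Agents who cannot communicate can coordinate only through what they already share. They may share perfectly common random bits, noisy observations of a classical source, or an entangled state. Non-interactive source simulation (NISS) compares these resources through the joint distributions that they generate under local processing. Witsenhausen \cite{Wit} proved that a source whose maximal correlation is less than one cannot generate even one common bit. It is therefore natural to treat common bits as expensive and noisy samples as free. This paper asks where entanglement, and noisy entanglement in particular, stands in this comparison.

The scenario is as follows. Alice and Bob hold $d$ copies of a state $\omega$. Each of them measures all of his or her systems jointly, and the outcomes have a joint distribution $Q_{UV}$ on finite alphabets. Two classical agents try to generate $Q_{UV}$ within total variation distance $\epsilon$. They have local randomness, as many independent and identically distributed (IID) samples of a source $P_{XY}$ as they want, and $R$ bits of common randomness. We write $R_\epsilon(\omega^{\otimes d}|P_{XY})$ for the least $R$ that suffices for every choice of measurements.

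Salehi and Shirani \cite{SS} found that one Bell pair, under the two-outcome measurements that they consider, generates the same binary distributions as one common bit. They asked whether entanglement enlarges the set of simulatable distributions relative to limited common randomness, and by how much. Salehi, Shirani and Pradhan \cite{SSP} studied the model in which an IID source is also present. They showed that there is no advantage for binary outputs, and gave a ternary distribution that one Bell pair generates and one common bit does not. Three questions remain:
\begin{itemize}[leftmargin=*]
\item \textbf{Exchange Rate:} How many common bits are needed to replace $d$ copies of a given state?
\item \textbf{Value of the Source:} By how much can unlimited classical samples reduce this number?
\item \textbf{Robustness:} Can a very good classical source replace a very noisy entangled state altogether?
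\end{itemize}

Several results are known for pure states in the absence of a source. The zero-error cost of a distribution is then the logarithm of its nonnegative rank \cite{JSWZ}. It can be linear in the local dimension of the state \cite{FMPTW}, and it is in fact unbounded over the measurements of a single Bell pair \cite{MBCC}. At constant error, Ambainis et al.\ \cite{ASTVW} obtained an exponential gap between qubits and bits. In the related problem where the measurements are given as inputs and communication is counted, Montanaro \cite{Mon} proved the optimal bound $\Omega(2^d)$ for $d$ Bell pairs.

These arguments do not apply as they stand once a source is present, because unlimited samples generate distributions of arbitrarily large nonnegative rank. Maximal correlation does not answer the third question either. Consider the depolarized Bell pair $v\Phi+(1-v)\Id/4$ of visibility $v$. Every distribution generated from copies of this state has maximal correlation at most $v$ \cite{Bei}. So, this measure cannot separate the state from a doubly-symmetric binary source with correlation above $v$.

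We call a finite source \emph{indecomposable} if its maximal correlation is less than one. Any other finite source supplies unlimited common randomness, and the cost is then zero. For every indecomposable source, we prove the following:
\begin{itemize}[leftmargin=*]
\item \textbf{Removal of the Source:} Suppose that $R$ common bits and the source simulate all measurements of a state of local dimension $D$ within error $\epsilon$. Then $O(R+\log\frac D\delta)$ common bits alone do so within error $\epsilon+\delta$. The implied constant depends only on the source. (Theorem \ref{th:remove})
\item \textbf{Noiseless Bell Pairs:} For fixed $\epsilon\in(0,\frac1{12}]$, the cost of $d$ Bell pairs is $\Theta(2^d)$. (Theorem \ref{th:bell})
\item \textbf{Exact Rate for Two-Qubit States:} For every entangled two-qubit state of full rank,
\[
\lim_{d\to\infty}\frac1d\log R_0(\omega^{\otimes d}|P_{XY})=\log 2F(\omega)>0,
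\]
where $F(\omega)$ is given by a single-letter formula. For the depolarized Bell pair, $2F=\frac{1+3v}{2}$ for all $\frac13<v<1$. Separable states cost only $O(d)$ bits. (Theorem \ref{th:rate})
\item \textbf{Distillable and Bound Entangled States:} The zero-error cost is exponential in $d$ for every distillable state and for every state that violates the realignment criterion. Hence no indecomposable source can replace such a state. In contrast, every state in the interior of the separable set can be replaced by one. (Theorem \ref{th:general} and Corollary \ref{cor:replace})
\item \textbf{Noisy States at Constant Error:} Let $p$ be the diagonal of a two-qubit state in the Bell basis. If $H(p)<1$, the cost is exponential at error $\frac1{12}$. If $\sum_jp_j^2>\frac12$, the cost is unbounded at every error less than one. (Theorem \ref{th:robust})
\end{itemize}
For example, finitely many Bell pairs of visibility $0.6$ generate a distribution at total variation distance more than $0.99$ from everything that can be simulated from a doubly-symmetric binary source of correlation $0.999$. All of these statements concern the worst case over measurements. The hard targets necessarily have large alphabets, since $\log|\mathcal U|$ common bits always suffice.

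\noindent\textit{Other Related Works:} For classical NISS, impossibility results based on hypercontractivity appear in \cite{KA}, decidability of the gap problem in \cite{GKS,DMN,GKR}, and polynomial bounds on the number of samples in \cite{Wang}. The distribution that we use for Bell pairs has the same kernel as the Fourier sampling task of \cite{Mon}. The source-free case of Theorem \ref{th:bell} is the counterpart of that result for common randomness, and we do not claim that it is beyond the reach of the method used there. Fawzi \cite{Faw}, following Klartag and Regev \cite{KR}, applied real hypercontractivity to a noisy version of this kernel and obtained a bound of order $\sqrt D$ on the logarithm of its nonnegative rank. We use imaginary noise instead. It was recently shown that every distillable state violates a Bell inequality on finitely many copies \cite{NL1,NL2}. That setting has inputs and unlimited common randomness, whereas ours has neither. Noisy entanglement in communication complexity is studied in \cite{KL}. Other borrowed techniques are credited where they are used.

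\noindent\textit{Organization:} Section \ref{sec:prelim} defines the cost and collects the known facts that we need. Section \ref{sec:remove} shows how to remove the source. Sections \ref{sec:bell}, \ref{sec:rate} and \ref{sec:general} treat Bell pairs, two-qubit states, and states of higher dimension, respectively. Section \ref{sec:robust} considers noisy states at constant error. Section \ref{sec:conc} lists open problems. The longer proofs are in the appendices.

\section{Problem Formulation and Preliminaries}
\label{sec:prelim}
\noindent\textit{Notation.} We write $[n]=\{1,\dots,n\}$ and $x^n=(x_1,\dots,x_n)$. The function $\log$ and the entropy $H$ are in base two. Total variation is normalized as $d_{TV}(P,Q)=\frac12\sum_x|P(x)-Q(x)|$, and trace distance is normalized in the same way. An \emph{$M$-mixture} is a convex combination of at most $M$ product distributions. The identity operator is $\Id$, and $\|\cdot\|$ and $\|\cdot\|_{\HS}$ are the operator and Hilbert--Schmidt norms. All states are finite-dimensional. By padding, a bipartite state acts on $\CC^D\otimes\CC^D$ for some $D\ge2$. The projector onto $k^{-1/2}\sum_{j\in[k]}|jj\rangle$ is $\Phi_k$, and $\Phi\triangleq\Phi_2$. With Pauli matrices $\sigma_0=\Id,\sigma_1,\sigma_2,\sigma_3$, the Bell states are $\Psi_j\triangleq(\sigma_j\otimes\Id)\Phi(\sigma_j\otimes\Id)$. For a probability vector $p=(p_0,\dots,p_3)$, let $\omega_p\triangleq\sum_jp_j\Psi_j$.

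\subsection{The Classical Cost of a State}
\begin{definition}[\textbf{Quantum Targets}]
For a bipartite state $\Omega$, the set $\mathcal Q(\Omega)$ consists of all distributions $Q(u,v)=\tr[\Omega(A_u\otimes B_v)]$, where $(A_u)_{u\in\mathcal U}$ and $(B_v)_{v\in\mathcal V}$ are positive operator-valued measures (POVMs) with finitely many outcomes.
\end{definition}

\begin{definition}[\textbf{Classical Protocols}]
In a $(P_{XY},M)$-protocol, both agents observe a variable $Z\in[M]$ with an arbitrary distribution. They also observe $X^n$ and $Y^n$, respectively, where $(X^n,Y^n)\sim P_{XY}^n$ is independent of $Z$ and $n$ is arbitrary. Each agent produces an output from these observations and local randomness. For given output alphabets, $\mathcal C(P_{XY},M)$ is the closure of the set of resulting distributions.
\end{definition}

\begin{definition}[\textbf{Classical Cost}]
For $\epsilon\ge0$, define
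\[
R_\epsilon(\Omega|P_{XY})\triangleq\sup_{Q\in\mathcal Q(\Omega)}\ \min\big\{\log M\ \big|\ \exists\,\widetilde Q\in\mathcal C(P_{XY},M):\ d_{TV}(Q,\widetilde Q)\le\epsilon\big\}.
\]
The quantity $R_\epsilon(\Omega)$ is defined in the same way without a source, that is, with $\widetilde Q$ ranging over $M$-mixtures.
\end{definition}

Because of the closure, \emph{zero error} is the usual notion of simulatability: the distance to the target vanishes as the number of samples grows. Clearly $R_\epsilon(\Omega|P_{XY})\le R_\epsilon(\Omega)$. Both quantities are nonincreasing in $\epsilon$, and for $\Omega=\omega^{\otimes d}$ they are nondecreasing in $d$.

We say that $\Omega'$ is obtained from $\Omega$ by \emph{local filtering with probability $q>0$} if $q\Omega'=(G\otimes G')\Omega(G\otimes G')^*$ for some contractions $G,G'$.

\begin{lemma}\label{lem:basic}
The following hold:
\\i) If $\Omega$ and $\Omega'$ are within trace distance $t$, then $R_\epsilon(\Omega)\ge R_{\epsilon+t}(\Omega')$.
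\\ii) If $\Omega'$ is obtained from $\Omega$ by local filtering with probability at least $q$, then $R_\epsilon(\Omega)\ge R_{2\epsilon/q}(\Omega')$.
\\iii) If $\Omega'$ is an average of $K$ local unitary conjugates of $\Omega$, then $R_\epsilon(\Omega)\ge R_\epsilon(\Omega')-\log K$.
\end{lemma}
\begin{proof}
Measurements do not increase trace distance, which gives i). For ii), we may assume that $2\epsilon<q$. Given POVMs for $\Omega'$, measure $\Omega$ with $(G^*A_uG)_u$ and $(G'^*B_vG')_v$, each completed by an outcome $\bot$. The event that neither outcome is $\bot$ is a product set. Conditioning on it maps $M$-mixtures to $M$-mixtures, and multiplies the distance to the target by at most $2/q$. For iii), each target of $\Omega'$ is an average of $K$ targets of $\Omega$.
\end{proof}

\subsection{Hypercontractivity and Normal Forms}
For $f:\pmm^n\to\mathbb R$, the Fourier coefficients are $f_{\mathcal S}=\EE[f(x^n)\prod_{j\in\mathcal S}x_j]$. Expectations, norms and densities on the cube refer to the uniform measure.

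\begin{fact}[\cite{Bec}, \cite{OD}]\label{fact:beckner}
Let $f,g:\pmm^n\to\mathbb R$.
\\i) For $0<\tau\le1$, we have $\big|\sum_{\mathcal S}(\ii\tau)^{|\mathcal S|}f_{\mathcal S}g_{\mathcal S}\big|\le\|f\|_{1+\tau^2}\|g\|_{1+\tau^2}$.
\\ii) If $f$ has degree at most four and $q\ge2$, then $\|f\|_q\le(q-1)^2\|f\|_2$.
\end{fact}
Part i) is the bilinear form of Beckner's theorem that, for $1<p\le2$, the noise operator with parameter $\ii\sqrt{p-1}$ is a contraction from $L^p$ to $L^{p/(p-1)}$. Part ii) is Bonami's inequality.

A finite source is indecomposable if and only if the bipartite graph of its support, on the letters of positive probability, is connected \cite{Wit}.

\begin{fact}[\cite{AG}]\label{fact:AG}
Let $(X,W)$ be an indecomposable finite pair. There is $\theta\in(0,1)$ such that, for all $n$, all $f:\mathcal X^n\to[0,1]$, and IID copies $(X^n,W^n)$,
\[
\EE\big[(\EE[f(X^n)|W^n])^2\big]\le\|f(X^n)\|^2_{2/(1+\theta)}\le(\EE f(X^n))^{1+\theta}.
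\]
\end{fact}

\begin{fact}[\cite{VDD}, \cite{Woo}]\label{fact:normal}
Let $\omega$ be a two-qubit state of full rank. Let $\lambda_0\ge\dots\ge\lambda_3>0$ be the square roots of the eigenvalues of $\omega(\sigma_2\otimes\sigma_2)\bar\omega(\sigma_2\otimes\sigma_2)$, and let $p_j=\lambda_j/\sum_i\lambda_i$. Then $\omega_p$ is obtained from $\omega$ by local filtering with invertible $G,G'$. The state $\omega$ is entangled if and only if
\begin{equation}\label{eq:F}
F(\omega)\triangleq\frac{\lambda_0}{\lambda_0+\lambda_1+\lambda_2+\lambda_3}
\end{equation}
exceeds $\frac12$.
\end{fact}

\section{Removal of the Classical Source}
\label{sec:remove}
We use only one property of the source. Any protocol has a variable that makes the two outputs conditionally independent without determining either of them.

\begin{lemma}[\textbf{Collision Bound}]\label{lem:collision}
For every indecomposable $P_{XY}$ there is $\theta\in(0,1)$ with the following property. Let $(U,V)$ be the output of a $(P_{XY},M)$-protocol in which every value of $U$ and every value of $V$ has probability at most $\beta$. Then there is a variable $\Lambda$ such that $U$ and $V$ are independent given $\Lambda$, and
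\[
\EE\sum_u\PP(U=u|\Lambda)^2\le(M\beta)^\theta,\qquad \EE\sum_v\PP(V=v|\Lambda)^2\le(M\beta)^\theta.
\]
\end{lemma}
\begin{proof}
Independently for each $i$, let $W_i$ equal $(0,X_i)$ or $(1,Y_i)$ according to a fair coin. Put $\Lambda=(Z,W^n)$. Given $W^n$, the coordinates are independent, and in each coordinate one of $X_i,Y_i$ is constant. So, $U$ and $V$ are independent given $\Lambda$.

The support graph of $(X,W)$ is that of $(X,Y)$ with pendant vertices added. It is therefore connected, and so is that of $(Y,W)$. Choose $\theta$ such that Fact \ref{fact:AG} holds for both pairs. Let $\pi_z=\PP(Z=z)>0$ and $f_{z,u}(x^n)=\PP(U=u|Z=z,X^n=x^n)$. Then $\EE f_{z,u}\le\beta/\pi_z$ and $\sum_u\EE f_{z,u}=1$. Consequently,
\[
\EE\sum_u\PP(U=u|\Lambda)^2\le\sum_z\pi_z\sum_u(\EE f_{z,u})^{1+\theta}\le\beta^\theta\sum_z\pi_z^{1-\theta}\le(M\beta)^\theta,
\]
where the last step uses concavity. The same argument applies to $V$.
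\end{proof}
Bounds of this type underlie the limits on extracting common bits in \cite{BM}. The next theorem is our main tool.

\begin{theorem}[\textbf{Removal of the Source}]\label{th:remove}
For every indecomposable finite source $P_{XY}$ there is a constant $C_P$ such that, for every state $\Omega$ on $\CC^D\otimes\CC^D$, every $\epsilon\ge0$ and every $\delta\in(0,\frac12]$,
\begin{equation}\label{eq:remove}
R_{\epsilon+\delta}(\Omega)\le C_P\Big(R_\epsilon(\Omega|P_{XY})+\log\frac D\delta\Big).
\end{equation}
\end{theorem}
Appendix \ref{app:remove} contains the proof. The idea is as follows. Given a target, we keep only $N$ randomly chosen outcomes of each measurement, where $N$ is polynomial in $M$, $D$ and $1/\delta$. This gives another target of the same state, which the classical agents can simulate by assumption. By Lemma \ref{lem:collision}, many conditionally independent replicas of their outputs use distinct members of the random sample. Each replica therefore carries at most $\log N$ bits of information. Conditioning on some of the replicas yields a new hidden variable for the original target, and this variable can be compressed to $O(\log N)$ bits. The conditioning step is the correlation rounding argument of \cite{RT}, and the random sampling of a POVM is familiar from measurement compression \cite{Win}.

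\begin{remark}
The Markov source in Case Study 3 of \cite{SS} consists of one common bit together with IID increments. The increments have full support when its two parameters lie in $(0,1)$. In that case, all the lower bounds below apply to this source as well, with a loss of one bit.
\end{remark}

\section{The Cost of Noiseless Bell Pairs}
\label{sec:bell}
The operators $2^{-k}uu^{\mathsf T}$, $u\in\pmm^k$, form a POVM on $\CC^k$, which we call the \emph{sign measurement}. When both agents apply it to $\Phi_k$, they obtain
\begin{equation}\label{eq:Qk}
Q_k(u,v)=4^{-k}\,\frac{\langle u,v\rangle^2}{k},\qquad u,v\in\pmm^k,
\end{equation}
which has uniform marginals. At a suitable frequency, the characteristic function of $\langle U,V\rangle$ is three times as large in modulus under $Q_k$ as under the uniform distribution. By Fact \ref{fact:beckner}, a product distribution can achieve this only if one of its densities is exponentially large in $k$. This leads to the following lemma, which is proved in Appendix \ref{app:test}.

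\begin{lemma}[\textbf{Fourier Test}]\label{lem:test}
Let $k\ge64$ and $m\ge1$. Put $\gamma_1=\frac3{32}$, and $\gamma_m=1-3e^{-m/128}$ for $m\ge2$. There is a number $\ell=\ell(k,m)\ge0$ with the following property. For every $M$-mixture $\widetilde Q$ on $\pmm^{mk}\times\pmm^{mk}$ with $M\le2^{k/16}$, there is a function $\phi$ with values in $[0,1]$ such that
\[
\EE_{\widetilde Q}\,\phi\le\ell,\qquad \EE_{Q_k^m}\,\phi\ge\ell+\gamma_m-2^{2-k/112}.
\]
\end{lemma}
Since $\frac3{32}>\frac1{11}$, the case $m=1$ gives an absolute constant $k_0$ such that
\begin{equation}\label{eq:plain}
R_{1/11}(\Phi_k)\ge k/16,\qquad k\ge k_0.
\end{equation}

\begin{theorem}[\textbf{Exchange Rate for Bell Pairs}]\label{th:bell}
For every indecomposable finite source there is $c_P>0$ such that, for all sufficiently large $d$ and all $\epsilon\in(0,\frac1{12}]$,
\[
c_P2^d\le R_\epsilon(\Phi^{\otimes d}|P_{XY})\le R_\epsilon(\Phi^{\otimes d})\le2^{d+1}\log\frac3\epsilon.
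\]
\end{theorem}
\begin{proof}
The lower bound follows from \eqref{eq:plain} with $k=D=2^d$, and Theorem \ref{th:remove} with $\delta=\frac1{11}-\frac1{12}$.

The upper bound is the standard net argument (see \cite{Mon}). By refining her outcomes, we may assume that Alice's POVM consists of rank-one operators. Her outcome $u$ then leaves Bob with a pure state. Let $z(u)$ be a nearest point to it in an $\epsilon$-net of the unit sphere of $\CC^D$ of size at most $(3/\epsilon)^{2D}$. The distribution $Q_U(u)\,z(u)^*B_vz(u)$ is within $\epsilon$ of $Q$, and it is a product distribution conditionally on $z(U)$.
\end{proof}

\section{The Exact Rate for Two-Qubit States}
\label{sec:rate}
We first bound the cost from below in terms of the overlap with a maximally entangled state. Projecting onto a random subspace of suitable dimension turns a small overlap into an overlap close to one, and then \eqref{eq:plain} applies.

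\begin{proposition}\label{prop:lower}
There are absolute constants $c_0,K_0>0$ such that the following holds. If a state $\Omega$ on $\CC^D\otimes\CC^D$ has $K\triangleq D\tr[\Omega\Phi_D]\ge K_0$, then $R_{1/(25D^2)}(\Omega)\ge c_0K$.
\end{proposition}

The matching upper bound holds without any error and without a source.

\begin{proposition}\label{prop:upper}
For every entangled two-qubit state $\omega$ of full rank, there is a constant $C$ such that $R_0(\omega^{\otimes d})\le Cd^2\log(2d)\,(2F(\omega))^d$ for all $d\ge1$.
\end{proposition}
These are proved in Appendices \ref{app:lower} and \ref{app:upper}. The second proof uses the fact that the Schmidt number is not multiplicative. This was observed by Terhal and Horodecki \cite{TH}, and Yue and Chitambar \cite{YC} computed the regularized quantity for a family of maximally correlated two-qubit states. The proof also approximates the state space by a polytope, in the manner of \cite{AS}.

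\begin{theorem}[\textbf{Exact Rate}]\label{th:rate}
Let $\omega$ be an entangled two-qubit state of full rank, let $F=F(\omega)$ be given by \eqref{eq:F}, and let $P_{XY}$ be an indecomposable finite source. There are constants $C=C(\omega)$ and $c=c(P_{XY})>0$ such that, for all sufficiently large $d$ and all $0\le\epsilon\le2^{-Cd}$,
\[
c\,(2F)^d\le R_\epsilon(\omega^{\otimes d}|P_{XY})\le R_0(\omega^{\otimes d})\le Cd^2\log(2d)\,(2F)^d.
\]
If instead $\omega$ is a separable two-qubit state, then $R_0(\omega^{\otimes d})\le4d$.
\end{theorem}
\begin{proof}
By Fact \ref{fact:normal}, a state $\omega_p$ with $p_0=F$ is obtained from $\omega$ by local filtering with some probability $q_0>0$. Let $\delta=(q_0/4)^d/100$. Apply Lemma \ref{lem:basic}, and then Proposition \ref{prop:lower} with $D=2^d$ and $K=(2F)^d$. For large $d$, this gives
\[
R_{2\delta}(\omega^{\otimes d})\ge R_{4^{-d}/25}(\omega_p^{\otimes d})\ge c_0(2F)^d.
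\]
By Theorem \ref{th:remove}, $R_\delta(\omega^{\otimes d}|P_{XY})\ge c_0(2F)^d/C_P-O(d)$. The lower bound follows because $2F>1$. The upper bound is Proposition \ref{prop:upper}.

A separable two-qubit state is a mixture of at most $16$ product states, by Carath\'eodory's theorem. Every target of $\omega^{\otimes d}$ is then a $16^d$-mixture.
\end{proof}

\begin{remark}
Some restriction on the state is needed for the zero-error upper bound, since $R_0(\Phi)=\infty$ \cite{MBCC}.
\end{remark}

\section{Distillable and Bound Entangled States}
\label{sec:general}
In higher dimensions we use a more general quantity than the overlap with $\Phi_D$.

\begin{definition}[\textbf{Realignment Norm} \cite{CW,Rud}]
For a bipartite operator $\Omega$, let
\[
\|\Omega\|_{\re}\triangleq\inf\Big\{\sum_j\|S_j\|_{\HS}\|S'_j\|_{\HS}\ \Big|\ \Omega=\sum_jS_j\otimes S'_j\Big\}.
\]
A state $\omega$ is called \emph{detectable} if, for some $n$, a state $\omega'$ with $\|\omega'\|_{\re}>1$ is obtained from $\omega^{\otimes n}$ by local filtering.
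\end{definition}

This norm is the trace norm of a rearrangement of the entries of $\Omega$, so it is multiplicative under tensor products.

Every distillable state is detectable. Indeed, a distillation protocol has product Kraus operators, and one of them must yield a two-qubit state $\omega'$ with $\tr[\omega'\Phi]>\frac12$. Moreover $2\tr[\omega'\Phi]\le\|\omega'\|_{\re}$, because $2\tr[(S\otimes S')\Phi]=\tr[S^{\mathsf T}S']$. In particular, all entangled two-qubit states are detectable, whatever their rank \cite{HHH}. Some states with positive partial transpose have $\|\omega\|_{\re}>1$ \cite{CW,Rud}. These are detectable but not distillable.

\begin{proposition}\label{prop:re}
Every state $\Omega$ on $\CC^D\otimes\CC^D$ satisfies
\[
\|\Omega\|_{\re}\le1+4\big(R_{1/(36D^2)}(\Omega)+\log(145D^3)\big)^4.
\]
\end{proposition}
The proof, in Appendix \ref{app:re}, recovers $\Omega$ from the low-degree Fourier coefficients of a target. It then bounds those coefficients by hypercontractivity, as in \cite{KR,Faw}.

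\begin{theorem}[\textbf{Exponential Advantage}]\label{th:general}
For every detectable state $\omega$ there are $c,C>0$ with the following property. For every indecomposable finite source, all sufficiently large $d$, and all $0\le\epsilon\le2^{-Cd}$, we have $R_\epsilon(\omega^{\otimes d}|P_{XY})\ge2^{cd}$.
\end{theorem}
\begin{proof}
Let $n$ and $\omega'$ be as in the definition, and put $j=\lfloor d/n\rfloor$. The state $\omega'^{\otimes j}$ has local dimension $2^{O(d)}$ and realignment norm $\|\omega'\|_{\re}^j$. It is obtained from $\omega^{\otimes nj}$ by local filtering with probability $2^{-O(d)}$. By Proposition \ref{prop:re} and Lemma \ref{lem:basic}, there are $c,C>0$, depending only on $\omega$, such that $R_{2\delta}(\omega^{\otimes d})\ge2^{2cd}$ for $\delta=2^{-Cd}$ and large $d$. Now apply Theorem \ref{th:remove}.
\end{proof}

We say that $P_{XY}$ \emph{replaces} $\omega$ if $R_0(\omega^{\otimes d}|P_{XY})=0$ for all $d$. This means that the source alone simulates everything that copies of $\omega$ can generate.

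\begin{corollary}\label{cor:replace}
No indecomposable finite source replaces a detectable state. Every state in the interior of the set of separable states is replaced by some indecomposable finite source. In particular, a two-qubit state that is not on the boundary of the separable set can be replaced by such a source if and only if it is separable.
\end{corollary}
\begin{proof}
The first claim follows from Theorem \ref{th:general}. Let $\omega$ be in the interior, with marginals $\omega_A$ and $\omega_B$. For small $t>0$, the operator $(\omega-t\,\omega_A\otimes\omega_B)/(1-t)$ is a separable state with the same marginals. Write it as a finite mixture $\sum_x\pi_x\alpha_x\otimes\beta_x$ with all $\pi_x>0$. The source $P_{XY}(x,y)=(1-t)\pi_x\mathbf 1(x=y)+t\pi_x\pi_y$ has full support, and $\omega=\sum_{x,y}P_{XY}(x,y)\,\alpha_x\otimes\beta_y$. Given $X^d$, Alice samples the outcome of her measurement on $\bigotimes_i\alpha_{X_i}$. Bob does the same with $\bigotimes_i\beta_{Y_i}$.
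\end{proof}

\section{Noisy Entanglement at Constant Error}
\label{sec:robust}
The previous two sections condition on events of exponentially small probability, so they require exponentially small error. For moderate noise this can be avoided. The agents perform the measurements of the hashing protocol of Bennett et al.\ \cite{BDSW}. Instead of exchanging their syndromes, they include them in their outputs. The Pauli correction is never applied. This is harmless, because it would only relabel the outcomes of the sign measurement.

\begin{theorem}[\textbf{Robust Advantage}]\label{th:robust}
Let $\omega$ be a two-qubit state, let $p_j=\tr[\omega\Psi_j]$, and let $P_{XY}$ be an indecomposable finite source.
\\i) If $H(p)<1$, then $R_{1/12}(\omega^{\otimes d}|P_{XY})\ge2^{(1-H(p))d-O(\sqrt d)}$ for all sufficiently large $d$.
\\ii) If $\sum_jp_j^2>\frac12$, then for every $\epsilon<1$ we have $R_\epsilon(\omega^{\otimes d}|P_{XY})\to\infty$ as $d\to\infty$.
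\end{theorem}
Appendix \ref{app:robust} contains the proof. For the depolarized Bell pair, $\sum_jp_j^2=(1+3v^2)/4$. Part ii) therefore applies whenever $v>1/\sqrt3$, which gives the example in the introduction.

\section{Conclusion and Future Directions}
\label{sec:conc}
Entanglement was compared with common randomness in the presence of unlimited samples from an indecomposable finite source. In the worst case over measurements, the source changes the cost by at most a constant factor, up to the additive term and the additional error in \eqref{eq:remove}. The cost was determined up to constants for Bell pairs at small constant error, and up to polynomial factors for full-rank entangled two-qubit states at zero error.

Three questions are left open. The first is the exact exponent for mixed states at constant error. For a full-rank Bell-diagonal state with $H(p)<1$ and error $\frac1{12}$, our results place it between $1-H(p)$ and $\log2F$. The second is whether Part ii) of Theorem \ref{th:robust} holds for all distillable states. The third is whether every entangled state, detectable or not, is impossible to replace by an indecomposable finite source.

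\appendices

\section{Proof of Theorem \ref{th:remove}}
\label{app:remove}
We may assume that $R_\epsilon(\Omega|P_{XY})=\log M<\infty$. Let $\theta$ be as in Lemma \ref{lem:collision}. For an integer $C$, put
\[
\eta=\frac\delta{15},\qquad K=\Big\lceil\frac{MD}\eta\Big\rceil,\qquad N=K^C,\qquad t=\Big\lceil\frac{3\ln N}{\eta^2}\Big\rceil,\qquad s=\Big\lceil\frac{3t}\eta\Big\rceil.
\]
We have $K\ge2$, $\eta\ge1/K$ and $s\le16CK^4$. Hence $C$ can be chosen, depending only on $\theta$, such that
\begin{equation}\label{eq:param}
\frac{2D^2}{N\eta^2}\le\eta,\qquad s\le N,\qquad s^2\Big(\frac{2DM}{\eta N}\Big)^\theta\le\eta.
\end{equation}
Fix $Q\in\mathcal Q(\Omega)$, given by POVMs $(A_u)$ and $(B_v)$ with nonzero elements. Define the probability distributions $\mu(u)=\tr A_u/D$ and $\nu(v)=\tr B_v/D$.

\noindent\textbf{Step 1: A smaller target.} Draw a codebook $\mathbf c=(u(1),\dots,u(N),v(1),\dots,v(N))$ from $\mu^N\times\nu^N$, and let
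\[
\bar A=\frac1N\sum_{i\in[N]}\frac{A_{u(i)}}{\mu(u(i))},\qquad \bar B=\frac1N\sum_{j\in[N]}\frac{B_{v(j)}}{\nu(v(j))}.
\]
The summands are independent positive operators with trace $D$ and mean $\Id$. So, $\EE\|\bar A-\Id\|_{\HS}^2\le D^2/N$, and similarly for $\bar B$. Call $\mathbf c$ \emph{good} if $\|\bar A-\Id\|\le\eta$ and $\|\bar B-\Id\|\le\eta$. By Markov's inequality and \eqref{eq:param}, this has probability at least $1-\eta$.

For good $\mathbf c$, the operators $A_{u(i)}/((1+\eta)N\mu(u(i)))$, $i\in[N]$, are completed to a POVM by an outcome $\bot$ with operator $\Id-\bar A/(1+\eta)\preceq2\eta\Id$. The same holds for Bob. The resulting target $Q_{\mathbf c}\in\mathcal Q(\Omega)$ satisfies
\begin{equation}\label{eq:Qc}
Q_{\mathbf c}(i,j)\le\frac{Q(u(i),v(j))}{N^2\mu(u(i))\nu(v(j))},\qquad i,j\in[N].
\end{equation}
In each of its marginals, every index has probability at most $D/N$, and $\bot$ has probability at most $2\eta$.

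Choose a $(P_{XY},M)$-protocol whose output is within $\epsilon+\eta$ of $Q_{\mathbf c}$. Call an index \emph{heavy} for an agent if the agent outputs it with probability more than $D/(\eta N)$. Each agent has at most $\eta N/D$ heavy indices, and their total probability under $Q_{\mathbf c}$ is at most $\eta$. Let each agent replace $\bot$ and the heavy indices by a uniformly random index, and denote the new output by $(I,J)$. The same replacement would move $Q_{\mathbf c}$ by at most $6\eta$. So, given $\mathbf c$, the law of $(I,J)$ is within $\epsilon+7\eta$ of $Q_{\mathbf c}$, and each value of $I$ or $J$ has probability at most $2D/(\eta N)$. If $\mathbf c$ is not good, use the protocol that outputs independent uniform indices.

Averaging \eqref{eq:Qc} over $\mathbf c$ shows that, for every $\mathcal S\subseteq\mathcal U\times\mathcal V$,
\[
\PP\big((u(I),v(J))\in\mathcal S\big)\le\eta+(\epsilon+7\eta)+Q(\mathcal S).
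\]
Thus the law of $(u(I),v(J))$ is within $\epsilon+8\eta$ of $Q$.

\noindent\textbf{Step 2: Replicas.} For each $\mathbf c$, let $\Lambda$ be the variable of Lemma \ref{lem:collision}. Given $(\mathbf c,\Lambda)$, draw $I_1,\dots,I_s$ from the conditional law of $I$ and $J_1,\dots,J_s$ from that of $J$, all independently. Then $(\mathbf c,I_1,J_1)$ has the same law as $(\mathbf c,I,J)$. Let $\mathcal D$ be the event that $I_1,\dots,I_s$ are distinct and $J_1,\dots,J_s$ are distinct. By Lemma \ref{lem:collision} and \eqref{eq:param}, $\PP(\mathcal D)\ge1-\eta$.

Put $U_l=u(I_l)$ and $V_l=v(J_l)$. From now on we work under $\Pi$, the law of $(U^s,V^s)$ conditioned on $\mathcal D$. It is invariant under permutations of $U^s$ and, separately, of $V^s$. The law of $(U_1,V_1)$ is within $\epsilon+9\eta$ of $Q$. Furthermore, for all $r,r'\le s$,
\begin{equation}\label{eq:density}
\Pi(U^r=u^r,\,V^{r'}=v^{r'})\le2N^{r+r'}\mu^r(u^r)\,\nu^{r'}(v^{r'}).
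\end{equation}
Indeed, on $\mathcal D$ the event on the left requires the codebook to contain $u^r$ and $v^{r'}$ at distinct positions. There are at most $N^{r+r'}$ choices of positions, each succeeds with probability $\mu^r(u^r)\nu^{r'}(v^{r'})$, and $\PP(\mathcal D)\ge\frac12$.

\noindent\textbf{Step 3: A new hidden variable.} Write $\mathsf I$ for mutual information in nats. It is at most the relative entropy with respect to any product distribution. By the chain rule and \eqref{eq:density},
\[
\sum_{i,j=0}^{t-1}\mathsf I(U_{i+1};V_{j+1}|U^i,V^j)=\mathsf I(U^t;V^t)\le\ln2+2t\ln N\le3t\ln N.
\]
So, one of the $t^2$ terms is at most $3\ln N/t\le\eta^2$. Fix the corresponding $(i,j)$ and put $T=(U^i,V^j)$. Let $\alpha_T$ and $\beta_T$ be the conditional laws of $U_{i+1}$ and $V_{j+1}$ given $T$. By the inequalities of Pinsker and Jensen, $\EE[\alpha_T\times\beta_T]$ is within $\eta$ of the law of $(U_{i+1},V_{j+1})$. It is therefore within $\epsilon+10\eta$ of $Q$.

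\noindent\textbf{Step 4: Bounded densities.} Let $\mathcal H_T=\{u\,|\,\alpha_T(u)>N^4\mu(u)\}$, taken to be empty for values of $T$ of probability zero. Then $\mu(\mathcal H_T)\le N^{-4}$. Fix $2t$ indices in $\{t+1,\dots,s\}$. By \eqref{eq:density} and permutation invariance, the probability that $U_l\in\mathcal H_T$ for all of them is at most
\[
2N^{i+j+2t}N^{-8t}\le2N^{-4t}.
\]
There are at most $N^{2t}$ such sets of indices. Hence, except with probability $2N^{-2t}\le\eta$, fewer than $2t$ of the variables $U_{t+1},\dots,U_s$ lie in $\mathcal H_T$. For $l>t$, the pair $(T,U_l)$ has the same law as $(T,U_{i+1})$. Consequently,
\[
\EE\,\alpha_T(\mathcal H_T)\le\frac{2t}{s-t}+\eta\le2\eta.
\]
Form $\alpha'_T$ from $\alpha_T$ by removing the mass on $\mathcal H_T$ and redistributing it according to $\mu$. Then $\alpha'_T\le2N^4\mu$. Define $\beta'_T\le2N^4\nu$ in the same way. The mixture $\EE[\alpha'_T\times\beta'_T]$ is within $\epsilon+14\eta$ of $Q$.

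\noindent\textbf{Step 5: Compression.} The density of $\alpha'_T\times\beta'_T$ with respect to $\mu\times\nu$ has mean one and is at most $4N^8$. Its squared $L^2$ norm is therefore at most $4N^8$. The average of $M'$ independent copies of this density has expected $L^1$ distance at most $2N^4/\sqrt{M'}$ from its expectation. Taking $M'=\lceil N^8/\eta^2\rceil$, we obtain an $M'$-mixture within $\epsilon+15\eta=\epsilon+\delta$ of $Q$. Finally, $M'$ does not depend on $Q$, and $\log M'\le(8C+2)\log K\le C_P(\log M+\log\frac D\delta)$ for a constant $C_P$ that depends only on $\theta$.
$\qed$

\section{Proof of Lemma \ref{lem:test}}
\label{app:test}
We begin with a truncation, which is used again in Appendix \ref{app:re}. Let $\widetilde Q=\sum_z\pi_z\,\alpha_z\times\beta_z$ be an $M$-mixture on a product of two cubes, and let $L\ge1$. Let $\mathcal H$ be the set where some $\alpha_z$ has density above $L$. Define $\mathcal H'$ in the same way for the $\beta_z$. Each of these sets has uniform measure at most $M/L$. In every component, remove the mass on these sets and redistribute it uniformly. This gives a mixture $Q'$ such that
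\begin{equation}\label{eq:trunc}
\text{all factors of $Q'$ have density at most $L+1$},\qquad Q'\ge\widetilde Q\ \text{ on }\ \mathcal R\triangleq\mathcal H^c\times\mathcal H'^c.
\end{equation}

Here we take $L=2^{k/14}-1$. Since $Q_k^m$ has uniform marginals, $Q_k^m(\mathcal R^c)\le2M/L\le2^{2-k/112}$. It suffices to find $\phi_0$ with values in $[0,1]$ such that $\EE_{Q'}\phi_0\le\ell$ and $\EE_{Q_k^m}\phi_0\ge\ell+\gamma_m$. The function $\phi=\phi_0\mathbf 1_{\mathcal R}$ then has the required properties.

Let $\tau=2/\sqrt{k-1}$, $\xi=\arctan\tau$ and $a=\cos^k\xi$. For $k\ge64$,
\[
a=(1+\tau^2)^{-k/2}\ge e^{-2k/(k-1)}\ge\tfrac18,\qquad (L+1)^{2\tau^2}=2^{8k/(14(k-1))}\le\tfrac32.
\]
For $u,v\in\pmm^k$,
\begin{equation}\label{eq:phase}
e^{\ii\xi\langle u,v\rangle}=a\prod_{j\in[k]}(1+\ii\tau u_jv_j).
\end{equation}
The density of $Q_k$ is $1+\frac2k\sum_{i<j}u_iv_iu_jv_j$. Hence $\EE_{Q_k}e^{\ii\xi\langle U,V\rangle}=a(1-(k-1)\tau^2)=-3a$.

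For $b\in[m]$, let $T_b=-\cos(\xi\langle U^{(b)},V^{(b)}\rangle)$, where $U^{(b)}$ and $V^{(b)}$ are the $b$th blocks of length $k$. Under $Q_k^m$, these variables are independent with mean $3a$. We claim that
\begin{equation}\label{eq:moments}
\Big|\EE_{Q'}\prod_{b\in\mathcal B}T_b\Big|\le\tfrac32\,a^{|\mathcal B|},\qquad\mathcal B\subseteq[m].
\end{equation}
Up to sign, the product is an average of terms $\exp(\ii\xi\sum_{b\in\mathcal B}\pm\langle U^{(b)},V^{(b)}\rangle)$. Fix one such term and one component of $Q'$. Let $f$ and $g$ be the densities of $(U^{(b)})_{b\in\mathcal B}$ and $(\pm V^{(b)})_{b\in\mathcal B}$ in that component. They have mean one and are at most $L+1$, so $\|f\|_{1+\tau^2}$ and $\|g\|_{1+\tau^2}$ are at most $(L+1)^{\tau^2}$. By \eqref{eq:phase}, the expectation of the term is $a^{|\mathcal B|}\sum_{\mathcal S}(\ii\tau)^{|\mathcal S|}f_{\mathcal S}g_{\mathcal S}$. Fact \ref{fact:beckner} now gives \eqref{eq:moments}.

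\noindent\textbf{Case 1: $m=1$.} Take $\phi_0=(1+T_1)/2$ and $\ell=\frac12+\frac34a$. Then $\EE_{Q'}\phi_0\le\ell$, and $\EE_{Q_k}\phi_0=\ell+\frac34a\ge\ell+\frac3{32}$.

\noindent\textbf{Case 2: $m\ge2$.} Let $\phi_0$ be the indicator of the event $\sum_bT_b\ge2am$. By Hoeffding's inequality, $\EE_{Q_k^m}\phi_0\ge1-e^{-ma^2/2}$. For $x\in[-1,1]$ we have $e^{ax}\le\cosh a+x\sinh a$. Expanding the product over the blocks and using \eqref{eq:moments},
\[
\EE_{Q'}\,e^{a\sum_bT_b}\le\tfrac32(\cosh a+a\sinh a)^m\le\tfrac32\,e^{3ma^2/2}.
\]
By Markov's inequality, $\EE_{Q'}\phi_0\le\frac32e^{-ma^2/2}$. Since $a^2/2\ge\frac1{128}$, we may take $\ell=\frac32e^{-m/128}$.
$\qed$

\section{Proof of Proposition \ref{prop:lower}}
\label{app:lower}
Let $k=\lfloor K/(2\cdot10^4)\rfloor\le D$, and choose $K_0$ such that $k\ge k_0$. Let $G$ be a Haar-random projector of rank $k$ on $\CC^D$. The operator $\Phi_G\triangleq\frac Dk(G\otimes\Id)\Phi_D(G\otimes\Id)$ is a maximally entangled state on the range of $G\otimes\bar G$.

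The operators $\EE\,\Phi_G$ and $\EE[G\otimes\bar G]$ commute with $W\otimes\bar W$ for all unitaries $W$. They are therefore linear combinations of $\Phi_D$ and $\Id-\Phi_D$ \cite{HH}. Both have overlap $k/D$ with $\Phi_D$, and their traces are $1$ and $k^2$. It follows that
\[
\EE\,\Phi_G\succeq\frac kD\Phi_D,\qquad \EE[G\otimes\bar G-\Phi_G]=\frac{k^2-1}{D^2-1}(\Id-\Phi_D)\preceq\frac{k^2}{D^2}\Id.
\]
Put $g=\tr[\Omega\Phi_G]$ and $b=\tr[\Omega(G\otimes\bar G-\Phi_G)]\ge0$. Then
\[
\EE[g-10^4b]\ge\frac{k(K-10^4k)}{D^2}\ge\frac1{D^2}.
\]
Fix $G$ with $g-10^4b\ge D^{-2}$. Filtering with $G\otimes\bar G$ succeeds with probability $g+b\ge D^{-2}$. The resulting state has overlap at least $1-10^{-4}$ with $\Phi_G$, so it is within trace distance $\frac1{100}$ of $\Phi_G$. Since $\frac2{25}+\frac1{100}<\frac1{11}$, Lemma \ref{lem:basic} and \eqref{eq:plain} give $R_{1/(25D^2)}(\Omega)\ge R_{1/11}(\Phi_k)\ge k/16$.
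$\qed$

\section{Proof of Proposition \ref{prop:upper}}
\label{app:upper}
For a positive semidefinite (PSD) bipartite operator $\Omega$, let $\mathsf r(\Omega)$ be the supremum of the nonnegative rank of the matrix $[\tr\Omega(A_u\otimes B_v)]_{u,v}$, over all finite families of PSD operators $A_u$ and $B_v$. For a state, $R_0(\Omega)\le\log\mathsf r(\Omega)$. The function $\mathsf r$ is subadditive, is at most one on tensor products of PSD operators, and does not increase under scaling or under conjugation by $G\otimes G'$. By Fact \ref{fact:normal}, we may thus assume that $\omega=\omega_p$, where all $p_j>0$ and $p_0=F>\frac12$. Let $\mathcal K_k$ be the convex cone generated by the projectors onto vectors of Schmidt rank at most $k$.

\noindent\textbf{Step 1: Schmidt rank.} We show that
\begin{equation}\label{eq:schmidt}
\omega_p^{\otimes d}\in\mathcal K_k\quad\text{for some integer } k\le3(d+1)(2F)^d.
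\end{equation}
Write $\omega_p=c\Phi+(1-c)\Delta$, where
\[
c=2F-1,\qquad \Delta=\sum_{j=1}^3\frac{p_j}{1-F}\,\Delta_j,\qquad\Delta_j=\tfrac12(\Phi+\Psi_j).
\]
The state $\Delta_j$ is $\Phi$ dephased in the eigenbasis of $\sigma_j$. In particular, $\Delta$ is separable.

Fix $j_1,\dots,j_n$, and put $N=2^n$ and $\Delta'=\bigotimes_i\Delta_{j_i}$. In suitable local bases,
\[
\Phi^{\otimes n}=\frac1N\sum_{x,y\in[N]}|xx\rangle\langle yy|,\qquad\Delta'=\frac1N\sum_{x\in[N]}|xx\rangle\langle xx|.
\]
For $1\le l<N$ and a uniformly random subset $\mathcal S\subseteq[N]$ of size $l+1$,
\[
\EE\sum_{x,y\in\mathcal S}|xx\rangle\langle yy|=\frac{l(l+1)}{N-1}\Big(\Phi^{\otimes n}+\frac{N-1-l}{l}\,\Delta'\Big).
\]
So, $\Phi^{\otimes n}+\frac Nl\Delta'\in\mathcal K_{l+1}$. This also holds trivially for $l\ge N$. Averaging over $j_1,\dots,j_n$ gives
\begin{equation}\label{eq:absorb}
\Phi^{\otimes n}+\frac{2^n}l\Delta^{\otimes n}\in\mathcal K_{l+1},\qquad l\ge1.
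\end{equation}

Expand $\omega_p^{\otimes d}=\sum_{s=0}^db_sT_s$. Here $b_s=\binom dsc^s(1-c)^{d-s}$, and $T_s\in\mathcal K_{2^s}$ is the average of all tensor products with $s$ factors $\Phi$ and $d-s$ factors $\Delta$. Note that $\sum_sb_s2^s=(2F)^d$. Choose $s_0$ with $b_{s_0}\ge1/(d+1)$, and put
\[
l=\Big\lceil\frac{(2F)^d}{b_{s_0}2^{s_0}}\Big\rceil,\qquad k=(l+1)2^{s_0}\le\frac{3(2F)^d}{b_{s_0}}.
\]
For $s>s_0$, take \eqref{eq:absorb} with $n=s-s_0$, tensor it with $\Phi^{\otimes s_0}\otimes\Delta^{\otimes(d-s)}$, and average over the permutations of the $d$ pairs. This shows that $T_s+\frac{2^{s-s_0}}lT_{s_0}\in\mathcal K_k$. By the choice of $l$, we have $\sum_{s>s_0}b_s2^{s-s_0}/l\le b_{s_0}$. Hence $\sum_{s\ge s_0}b_sT_s\in\mathcal K_k$. The terms with $s<s_0$ also lie in $\mathcal K_k$, which proves \eqref{eq:schmidt}.

\noindent\textbf{Step 2: A multiple of the identity.} Let $t=\frac2d\min_jp_j\le\frac1{3d}$, and write $\omega_p=(1-t)\omega_{p'}+t\,\Id/4$. Then all $p'_j>0$ and $F\le p'_0\le F/(1-t)$, so that $(2p'_0)^d\le\frac32(2F)^d$. Expand the tensor power, and apply \eqref{eq:schmidt} to the powers of $\omega_{p'}$ that occur. We obtain
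\[
\omega_p^{\otimes d}-\eta\Id\in\mathcal K_k,\qquad \eta=(t/4)^d,\qquad k=\lfloor5(d+1)(2F)^d\rfloor.
\]
By Carath\'eodory's theorem, there are at most $16^d$ unit vectors $\psi_i$ of Schmidt rank at most $k$, and weights $w_i\ge0$ with $\sum_iw_i\le1$, such that
\begin{equation}\label{eq:cara}
\omega_p^{\otimes d}=\sum_iw_i(\psi_i\psi_i^*+\eta\Id)+\Big(1-\sum_iw_i\Big)\eta\Id.
\end{equation}

\noindent\textbf{Step 3: A polyhedral cone.} Let $\mathcal N$ be a $\gamma$-net of the unit sphere of $\CC^k$, with $\gamma=\eta/(4k)$ and $|\mathcal N|\le(3/\gamma)^{2k}$. We claim that $A+\eta\tr(A)\Id$ lies in the cone generated by $\{yy^*\,|\,y\in\mathcal N\}$ for every PSD operator $A$. It suffices to consider $A=xx^*$ for a unit vector $x$.

Let $S$ be Hermitian with $y^*Sy\ge0$ for all $y\in\mathcal N$. Then $S\succeq-2\gamma\|S\|\Id$. So, $\|S\|$ is an eigenvalue of $S$, and $\tr S\ge(1-2\gamma k)\|S\|\ge\|S\|/2$. Therefore
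\[
x^*Sx+\eta\tr S\ge(\eta/2-2\gamma)\|S\|\ge0.
\]
The claim follows from Farkas' lemma.

Let $\Gamma=\sum_{j\in[k]}|jj\rangle$. Since $\tr[(\Gamma\Gamma^*+\eta\Id)(A\otimes B)]=\tr[(A^{\mathsf T}+\eta\tr(A)\Id)B]$, the claim gives $\mathsf r(\Gamma\Gamma^*+\eta\Id)\le|\mathcal N|$. Each $\psi_i$ equals $(G\otimes G')\Gamma$ for some contractions $G,G'$, and
\[
\psi_i\psi_i^*+\eta\Id=(G\otimes G')(\Gamma\Gamma^*+\eta\Id)(G\otimes G')^*+\eta(\Id-GG^*)\otimes\Id+\eta\,GG^*\otimes(\Id-G'G'^*).
\]
Thus $\mathsf r(\psi_i\psi_i^*+\eta\Id)\le|\mathcal N|+2$. By \eqref{eq:cara},
\[
\mathsf r(\omega_p^{\otimes d})\le16^d\big((12k/\eta)^{2k}+2\big)+1.
\]
The result follows because $\log(12k/\eta)=O(d\log(2d))$.
$\qed$

\section{Proof of Proposition \ref{prop:re}}
\label{app:re}
For $x\in\pmm^{3D}$, define $w=w(x)\in\CC^D$ by
\[
w_j=\tfrac12(1+x_{3j-2})(x_{3j-1}+\ii x_{3j}),\qquad j\in[D].
\]
For uniform $x$, the coordinates are independent, with $\EE w_j=\EE w_j^2=0$, $\EE|w_j|^2=1$ and $\EE|w_j|^4=2$. So, the operators $2^{-3D}ww^*$ form a POVM, and $\EE[\bar w_aw_bw_c\bar w_e]=\delta_{ab}\delta_{ce}+\delta_{ac}\delta_{be}$. Put $S(x)=ww^*-\Id$. Then $\|S(x)\|_{\HS}\le3D$, and
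\begin{equation}\label{eq:shadow}
\EE[(w^*Aw)\,S(x)]=A\quad\text{for every matrix }A.
\end{equation}
Let $Q$ be the target obtained when both agents use this POVM. By \eqref{eq:shadow} and linearity, $\EE_Q[S(U)\otimes S(V)]=\Omega$. The marginals of $Q$ have density at most $2D$.

For Hermitian $A$ with $\|A\|_{\HS}=1$, the function $h(x)=\tr[AS(x)]$ has degree at most four and mean zero. By \eqref{eq:shadow}, $\EE h^2=1$. Let $f$ be a probability density bounded by $2^q$, where $q\ge2$. H\"older's inequality and Fact \ref{fact:beckner} give $\EE[fh]\le\|f\|_{q/(q-1)}\|h\|_q\le2q^2$. Taking the supremum over $A$,
\begin{equation}\label{eq:level}
\|\EE[fS]\|_{\HS}\le2q^2.
\end{equation}

Let $\widetilde Q$ be an $M$-mixture within $1/(36D^2)$ of $Q$. Apply \eqref{eq:trunc} with $L=144D^3M$. Then $Q(\mathcal R^c)\le4DM/L=1/(36D^2)$, and
\[
d_{TV}(Q,Q')=\sum_{u,v}(Q(u,v)-Q'(u,v))_+\le Q(\mathcal R^c)+d_{TV}(Q,\widetilde Q)\le\frac1{18D^2}.
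\]
Hence $\|\Omega-\EE_{Q'}[S(U)\otimes S(V)]\|_{\re}\le2\cdot9D^2/(18D^2)=1$. Applying \eqref{eq:level} to both factors of every component of $Q'$, with $q=\log(145D^3M)$, gives $\|\EE_{Q'}[S(U)\otimes S(V)]\|_{\re}\le4q^4$. The triangle inequality completes the argument.
$\qed$

\section{Proof of Theorem \ref{th:robust}}
\label{app:robust}
The state $\omega_p$ is the average of the conjugates of $\omega$ by the four unitaries $\sigma_j\otimes\bar\sigma_j$. By Lemma \ref{lem:basic} and Theorem \ref{th:remove},
\begin{equation}\label{eq:transfer}
R_\epsilon(\omega^{\otimes d}|P_{XY})\ge\frac{R_{\epsilon+\delta}(\omega_p^{\otimes d})-2d}{C_P}-d-\log\frac1\delta.
\end{equation}
It remains to bound the source-free cost of $\omega_p^{\otimes d}$.

\noindent\textbf{Step 1: One block.} Label the $n$-qubit Pauli operators by $e=(x,z)\in\mathbb F_2^{2n}$, where $x$ is the bit-flip part. The state $\omega_p^{\otimes n}$ is $\Phi^{\otimes n}$ with a Pauli error $e\sim p^n$ on Alice's side. Let $\pi\in(0,1]$ and $\eta\in(0,\frac12)$ satisfy $\eta^2\pi2^n\ge1$. Put
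\[
q=\sum_{e:\,p^n(e)\ge\pi}p^n(e),\qquad r=\lfloor\log(\eta^2\pi2^n)\rfloor,\qquad k=2^r.
\]
Alice applies a Clifford unitary and Bob applies its complex conjugate. This replaces $e$ by $Se$ for a symplectic map $S$. Both agents then measure their last $n-r$ qubits in the computational basis. Alice's outcome $s$ is uniform and independent of $e$. Bob's outcome is $s'=s+h(e)$, where $h(e)$ is the bit-flip part of $Se$ on those qubits.

For a uniformly random Clifford unitary and $e\ne e'$, the vector $S(e-e')$ is uniform among the nonzero vectors. So, $\PP(h(e)=h(e'))\le2^{r-n}\le\eta^2\pi$. By Markov's inequality, for each fixed $e$, the other errors with the same value of $h$ have total mass at most $\eta\pi$ with probability at least $1-\eta$.

Call $(s,s')$ \emph{good} if some error has posterior probability at least $1-\eta$ given $(s,s')$. By averaging, we can fix the Clifford unitary such that $(s,s')$ is good with probability at least $(1-\eta)q$. Given a good pair, the first $r$ pairs of qubits are within trace distance $\eta$ of $\Phi_k$ with a Pauli error determined by $(s,s')$.

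The agents now apply the sign measurement to these qubits. Up to a phase, a Pauli operator is a signed permutation matrix, so it permutes $\pmm^k$. Given a good pair, the outcomes are therefore within $\eta$ of $Q_k$, after a relabeling of Alice's alphabet determined by $(s,s')$.

\noindent\textbf{Step 2: Several blocks.} Let the agents treat $B$ blocks in this way and output all of their outcomes. This defines $Q\in\mathcal Q(\omega_p^{\otimes nB})$. Let $\mathbf s$ denote the list of all pairs $(s,s')$, and let $\mathcal G$ be the set of lists with at least $m$ good blocks. Suppose that $Q(\mathcal G)\ge1-2\eta$ and $k\ge64$.

Let $\widetilde Q$ be an $M$-mixture with $M\le2^{k/16}$. Each value of $\mathbf s$ is a product event, so $\widetilde Q(\cdot|\mathbf s)$ is an $M$-mixture whenever it is defined. For $\mathbf s\in\mathcal G$, take the marginal on the sign outcomes of the first $m$ good blocks, relabel it as in Step 1, and let $\phi_{\mathbf s}$ be the test given by Lemma \ref{lem:test}. If $\mathbf s\in\mathcal G$ has probability zero under $\widetilde Q$, set $\phi_{\mathbf s}=1$. For $\mathbf s\notin\mathcal G$, set $\phi_{\mathbf s}=0$. The combined test has expectation at most $\ell$ under $\widetilde Q$. Under $Q$, given $\mathbf s\in\mathcal G$, the selected outcomes are within $m\eta$ of $Q_k^m$. Consequently,
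\begin{equation}\label{eq:gap}
d_{TV}(Q,\widetilde Q)\ge\gamma_m-2^{2-k/112}-(m+2)\eta.
\end{equation}

\noindent\textbf{Proof of Part i)} Take $B=m=1$, $n=d$ and $\eta=10^{-4}$. By Chebyshev's inequality, there is a constant $C$ such that $\pi=2^{-dH(p)-C\sqrt d}$ gives $q\ge1-\eta$. Then $Q(\mathcal G)\ge1-2\eta$ and $k=2^{(1-H(p))d-O(\sqrt d)}$. For large $d$, the right side of \eqref{eq:gap} exceeds $\frac1{11}$, so $R_{1/11}(\omega_p^{\otimes d})\ge k/16$. Now use \eqref{eq:transfer} with $\epsilon=\frac1{12}$ and $\delta=\frac1{132}$.

\noindent\textbf{Proof of Part ii)} Let $\delta=(1-\epsilon)/2$. Choose $m$, and then $\eta$, such that $\gamma_m-(m+2)\eta>\epsilon+\delta$. We have $\sum_ep^n(e)^2=(\sum_jp_j^2)^n$, and $p^n$ takes at most $(n+1)^3$ distinct values. So, one of these values $\pi$ satisfies $\pi q\ge(\sum_jp_j^2)^n/(n+1)^3$. For this choice and large $n$,
\[
kq\ge\frac{\eta^2}2\cdot\frac{(2\sum_jp_j^2)^n}{(n+1)^3},
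\]
which grows exponentially in $n$.

The blocks are good independently, each with probability at least $q/2$. Hence $B=\lceil C/q\rceil$ blocks give $Q(\mathcal G)\ge1-2\eta$ for a constant $C=C(m,\eta)$. The number of copies is $d=nB=O(n/q)$, so $k/d\to\infty$ as $n\to\infty$. For large $n$, \eqref{eq:gap} gives $R_{\epsilon+\delta}(\omega_p^{\otimes d})\ge k/16$. The right side of \eqref{eq:transfer} thus tends to infinity along this sequence of values of $d$. Since the cost is nondecreasing in $d$, the claim follows.
$\qed$

\begin{thebibliography}{99}
\bibitem{Wit} H. S. Witsenhausen, ``On sequences of pairs of dependent random variables,'' \emph{SIAM J. Appl. Math.}, vol. 28, 1975.
\bibitem{SS} H. A. Salehi and F. Shirani, ``On non-interactive simulation of distributed sources with finite alphabets,'' arXiv:2403.00989, 2024.
\bibitem{SSP} H. A. Salehi, F. Shirani, and S. S. Pradhan, ``Quantum advantage in non-interactive source simulation,'' arXiv:2402.00242, 2024.
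\bibitem{JSWZ} R. Jain, Y. Shi, Z. Wei, and S. Zhang, ``Efficient protocols for generating bipartite classical distributions and quantum states,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, 2013.
\bibitem{FMPTW} S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, and R. de Wolf, ``Exponential lower bounds for polytopes in combinatorial optimization,'' \emph{J. ACM}, vol. 62, 2015.
\bibitem{MBCC} S. Massar, D. Bacon, N. Cerf, and R. Cleve, ``Classical simulation of quantum entanglement without local hidden variables,'' \emph{Phys. Rev. A}, vol. 63, 2001.
\bibitem{ASTVW} A. Ambainis, L. J. Schulman, A. Ta-Shma, U. Vazirani, and A. Wigderson, ``The quantum communication complexity of sampling,'' \emph{SIAM J. Comput.}, vol. 32, 2003.
\bibitem{Mon} A. Montanaro, ``Quantum states cannot be transmitted efficiently classically,'' \emph{Quantum}, vol. 3, 2019.
\bibitem{Bei} S. Beigi, ``A new quantum data processing inequality,'' \emph{J. Math. Phys.}, vol. 54, 2013.
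\bibitem{KA} S. Kamath and V. Anantharam, ``On non-interactive simulation of joint distributions,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, 2016.
\bibitem{GKS} B. Ghazi, P. Kamath, and M. Sudan, ``Decidability of non-interactive simulation of joint distributions,'' in \emph{Proc. FOCS}, 2016.
\bibitem{DMN} A. De, E. Mossel, and J. Neeman, ``Non interactive simulation of correlated distributions is decidable,'' in \emph{Proc. SODA}, 2018.
\bibitem{GKR} B. Ghazi, P. Kamath, and P. Raghavendra, ``Dimension reduction for polynomials over Gaussian space and applications,'' in \emph{Proc. CCC}, 2018.
\bibitem{Wang} H. Wang, ``Polynomial sample complexity of noninteractive simulation over finite alphabets,'' arXiv:2611.11974, 2026.
\bibitem{Faw} H. Fawzi, ``On polyhedral approximations of the positive semidefinite cone,'' arXiv:1811.09649, 2018.
\bibitem{KR} B. Klartag and O. Regev, ``Quantum one-way communication can be exponentially stronger than classical communication,'' in \emph{Proc. STOC}, 2011.
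\bibitem{NL1} ``All distillable states are multi-copy Bell nonlocal,'' arXiv:2612.24527, 2026.
\bibitem{NL2} ``Distillability implies many-copy Bell nonlocality,'' arXiv:2612.26335, 2026.
\bibitem{KL} S. Kundu and O. Lalonde, ``Non-local games and communication complexity with noisy entanglement,'' arXiv:2609.05122, 2026.
\bibitem{Bec} W. Beckner, ``Inequalities in Fourier analysis,'' \emph{Ann. of Math.}, vol. 102, 1975.
\bibitem{OD} R. O'Donnell, \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{AG} R. Ahlswede and P. G\'acs, ``Spreading of sets in product spaces and hypercontraction of the Markov operator,'' \emph{Ann. Probab.}, vol. 4, 1976.
\bibitem{VDD} F. Verstraete, J. Dehaene, and B. De Moor, ``Local filtering operations on two qubits,'' \emph{Phys. Rev. A}, vol. 64, 2001.
\bibitem{Woo} W. K. Wootters, ``Entanglement of formation of an arbitrary state of two qubits,'' \emph{Phys. Rev. Lett.}, vol. 80, 1998.
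\bibitem{BM} A. Bogdanov and E. Mossel, ``On extracting common random bits from correlated sources,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.
\bibitem{RT} P. Raghavendra and N. Tan, ``Approximating CSPs with global cardinality constraints using SDP hierarchies,'' in \emph{Proc. SODA}, 2012.
\bibitem{Win} A. Winter, ``\,`Extrinsic' and `intrinsic' data in quantum measurements: Asymptotic convex decomposition of positive operator valued measures,'' \emph{Commun. Math. Phys.}, vol. 244, 2004.
\bibitem{TH} B. M. Terhal and P. Horodecki, ``A Schmidt number for density matrices,'' \emph{Phys. Rev. A}, vol. 61, 2000.
\bibitem{YC} Q. Yue and E. Chitambar, ``The zero-error entanglement cost is highly non-additive,'' arXiv:1808.10516, 2018.
\bibitem{AS} G. Aubrun and S. Szarek, ``Dvoretzky's theorem and the complexity of entanglement detection,'' \emph{Discrete Analysis}, 2017.
\bibitem{CW} K. Chen and L.-A. Wu, ``A matrix realignment method for recognizing entanglement,'' \emph{Quantum Inf. Comput.}, vol. 3, 2003.
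\bibitem{Rud} O. Rudolph, ``Further results on the cross norm criterion for separability,'' \emph{Quantum Inf. Process.}, vol. 4, 2005.
\bibitem{HHH} M. Horodecki, P. Horodecki, and R. Horodecki, ``Inseparable two spin-$\frac12$ density matrices can be distilled to a singlet form,'' \emph{Phys. Rev. Lett.}, vol. 78, 1997.
\bibitem{BDSW} C. H. Bennett, D. P. DiVincenzo, J. A. Smolin, and W. K. Wootters, ``Mixed-state entanglement and quantum error correction,'' \emph{Phys. Rev. A}, vol. 54, 1996.
\bibitem{HH} M. Horodecki and P. Horodecki, ``Reduction criterion of separability and limits for a class of distillation protocols,'' \emph{Phys. Rev. A}, vol. 59, 1999.
\end{thebibliography}

\end{document}
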